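\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title[Algorithmic incompleteness of second-order conditions]
{Algorithmic incompleteness of second-order conditions for solvability,
controllability and optimality in smooth abnormal problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{center}
{\sc Abstract}
\end{center}
\medskip

We prove that no algorithm decides, for a quadratic mapping
$Q\colon\R^n\to\R^{25}$ with integer coefficients ($n$ is part of the input),
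whether all smooth mappings $Q(x)+o(|x|^2)$ are open at zero. Hence every
algorithmically verifiable second-order sufficient condition for local
controllability misses cases which the second derivatives do settle. So does
every such necessary condition for a minimum under degenerate equality
constraints. For continuous perturbations the answer is the opposite. On a
finite-dimensional polyhedral cone, we find a necessary and sufficient
second-order condition for solvability with a square-root estimate to persist
under perturbations that are small relative to the right-hand side. For
rational data this condition is decidable.

Bibliography: 19 titles.

\section*{Introduction}

Let $G$ be a smooth mapping with $G(0)=0$ whose derivative at zero is not onto.
Avakov and Magaril-Il'yaev \cite{AM} gave a condition on the first two
derivatives under which the equation $G(x)=y$ has a solution of order
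$|y|^{1/2}$ for all small~$y$. From it they deduced conditions for local
controllability and for a strong minimum. Several other sufficient conditions
are known, and one would like to have a complete one, which holds whenever the
first two derivatives force solvability. Our main result is that no complete
condition can be verified by an algorithm. This is so already for 25 equations
with zero first derivative, the number of unknowns being unrestricted, and
derivatives of higher order do not help. Openness of any single polynomial
mapping is decidable by Tarski's theorem. What cannot be decided is whether
the unknown terms of higher order can destroy it.

The inverse theorem of \cite{AM} also gives solvability for continuous
mappings close to~$G$, and this is what allows one to pass from convexified
controls to ordinary ones. For this stronger property, on a finite-dimensional
polyhedral cone, we show that a complete and decidable condition does exist.

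There are four sections. The first contains the main result, an inverse
theorem used in its proof, and a corollary on necessary conditions for a
minimum. The second treats continuous perturbations. In the third both results
are carried over to control dynamical systems, and earlier work is discussed at
its end. The fourth gives two examples.

\section{Smooth abstract equation}

In the first two sections all linear spaces are finite-dimensional and
Euclidean. A mapping is \emph{quadratic} if its coordinates are quadratic
forms.

\begin{definition}
Let $G$ map a neighbourhood of zero in $\R^n$, or in a cone $K\subset\R^n$,
to $\R^m$, with $G(0)=0$. We call $G$ \emph{open at zero} if the image of
every neighbourhood of zero contains a neighbourhood of zero. We say that $G$
\emph{has the square-root estimate} if there is $\kappa>0$ such that, for all
small $y$, the equation $G(x)=y$ has a solution with $|x|\le\kappa|y|^{1/2}$.
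\end{definition}

Here is the main result.

\begin{theorem}\label{T1}
There is an algorithm which assigns to each polynomial $p$ in several
variables with integer coefficients a number $n$ and a quadratic mapping
$Q_p\colon\R^n\to\R^{25}$ with integer coefficients, so that the following
holds.
\begin{itemize}
\item[1)] If $p$ has no integer zero, then every $C^2$ mapping
$G(x)=Q_p(x)+o(|x|^2)$ has the square-root estimate. Moreover, all quadratic
mappings close to $Q_p$ are surjective.
\item[2)] If $p$ has an integer zero, then for each $k\ge2$ there is a
polynomial mapping $G(x)=Q_p(x)+o(|x|^k)$ such that, for all $x\in\R^n$,
\begin{equation}\label{min}
G_1(x)=\dots=G_{24}(x)=0\quad\Longrightarrow\quad G_{25}(x)\ge0.
\end{equation}
In particular, $G$ is not open at zero. There is also a $C^\infty$ mapping
satisfying \eqref{min} whose Taylor series at zero is~$Q_p$.
\end{itemize}
\end{theorem}

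The proof rests on an inverse theorem and a topological proposition, which we
establish first.

Let $A\colon\R^n\to\R^m$ be linear and $B\colon\R^n\to\R^m$ quadratic. Put
\begin{equation}\label{Gam}
W=\Ker A\times\im A,\qquad \Gamma(w)=B(h)+\xi\quad\text{for } w=(h,\xi)\in W.
\end{equation}
If $A=0$, then $\Gamma=B$. The elements of
$\Lambda(w)=(\im\Gamma'(w))^\perp$ are the \emph{multipliers} at~$w$. A
\emph{multiplier field} on a set $Z\subset W$ is a continuous mapping
$\lambda\colon Z\to\R^m\setminus\{0\}$ with $\lambda(w)\in\Lambda(w)$ for all
$w\in Z$.

\begin{theorem}\label{T2}
Let $Z\subset\Gamma^{-1}(0)$ be a compact set on which $\Gamma'$ has constant
rank and on which there is no multiplier field. Then there are $\rho,\eps>0$
such that every $C^1$ mapping $\widetilde\Gamma$ which is $\eps$-close to
$\Gamma$ in the $C^1$ norm on the closed $\rho$-neighbourhood of $Z$ has a
zero in this neighbourhood. Moreover, every $C^2$ mapping
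$G(x)=Ax+B(x)+o(|x|^2)$ has the square-root estimate.
\end{theorem}

\begin{proof}
Since the rank is constant, the pseudoinverse $\Gamma'(w)^+$ is continuous
on~$Z$. Let $N$ bound its norm. For $w\in Z$ and $v\in W$, $|v|\le\rho$, put
\[
T_w(v)=\Gamma'(w)^+\bigl(\Gamma'(w)v-\widetilde\Gamma(w+v)\bigr).
\]
Then $\|T_w'(v)\|\le N(\|\Gamma''\|\rho+\eps)$ and $|T_w(0)|\le N\eps$. Choose
$\rho$, and then $\eps$, so that these bounds are at most $1/2$ and $\rho/2$
respectively. Now $T_w$ is a contraction of the ball $|v|\le\rho$, and its
fixed point $v(w)$ is continuous in~$w$. Apply $\Gamma'(w)$ to the equality
$v=T_w(v)$. As $\Gamma'(w)\Gamma'(w)^+$ is the orthogonal projection onto
$\im\Gamma'(w)$, we obtain
\[
\widetilde\Gamma(w+v(w))\in\Lambda(w),\qquad w\in Z.
\]
The left-hand side is continuous in $w$ and is not a multiplier field.
Therefore it vanishes somewhere.

For the second assertion put
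$\Gamma_t(h,\xi)=t^{-2}G(th+t^2A^+\xi)$. From $G'(x)=A+B'(x)+o(|x|)$ it
follows that $\Gamma_t\to\Gamma$ in $C^1$ on bounded subsets of $W$ as
$t\to0$. Given a small $y\ne0$, take $t^2=2|y|/\eps$ and apply the first
assertion to $\Gamma_t-t^{-2}y$. This gives a solution $x=O(t)$ of $G(x)=y$.
\end{proof}

Whenever we construct a semialgebraic set or mapping, we mean one given by a
first-order formula with rational coefficients. Tarski's algorithm decides
first-order statements about such objects. Hence, if an object with prescribed
first-order properties exists, it can be found \emph{by search} through all
formulas. The existence theorems we need (triangulation, neighbourhood
retractions, Hardt's triviality theorem) hold over the real algebraic numbers
and so yield objects of this kind; see \cite[Chapters 5 and~9]{BCR}.

We shall use the following model of the twistor fibration. Identify $\R^5$ with
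the space of quaternionic matrices
\[
a=\begin{pmatrix}\alpha&q\\ \bar q&-\alpha\end{pmatrix},\qquad
\alpha\in\R,\quad q\in\mathbb H,\quad |a|^2=\alpha^2+|q|^2 .
\]
Let $\mathcal S$ be the space of skew-Hermitian quaternionic $2\times2$
matrices, with the scalar product
$\operatorname{Re}\operatorname{tr}(v^*v')$. The real coordinates of the
entries identify $\mathcal S$ with $\R^{10}$. Define
\[
L_a\colon\mathcal S\to\mathcal S,\qquad L_av=2v-av-va .
\]
Each $a\in S^4$ equals $2\psi\psi^*-I$ for a unit column $\psi\in\mathbb H^2$,
which is unique up to right multiplication by a unit quaternion. In an
orthonormal basis beginning with $\psi$, the operator $L_a$ multiplies the
entries $v_{11},v_{12},v_{22}$ by $0,2,4$. Thus
\[
E_a:=(\im L_a)^\perp=\Ker L_a=\{\psi q\psi^*: q\in\mathbb H,\ \bar q=-q\}
\]
has dimension three. Every imaginary unit quaternion has the form $qi\bar q$
with $|q|=1$, where $q$ is unique up to a complex factor on the right. Hence
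$[\psi]\mapsto(2\psi\psi^*-I,\ \psi i\psi^*)$ identifies $\CP^3=S^7/S^1$ with
the bundle of unit spheres of the spaces~$E_a$. Let $\tau\colon\CP^3\to S^4$
be the projection of this bundle.

For $z\in\R^{10}$ we always write $a$ for the vector of its first five
coordinates. A \emph{field} on a subset of $S^4\times\R^5$ is a continuous
mapping $\beta$ with $\beta(z)\in E_a\setminus\{0\}$. A field exists exactly
when the mapping $z\mapsto a$ lifts through~$\tau$. By the covering homotopy
property, this depends only on the homotopy class of that mapping.

\begin{proposition}\label{P1}
Given $p$, one can construct a nonempty compact semialgebraic set
$X\subset S^4\times\R^5$ and a rational $\delta>0$ with the following
properties. If $p$ has no integer zero, there is no field on~$X$. If $p$ has
an integer zero, there is a field on
$X_\delta=\{z\in S^4\times\R^5:\dist(z,X)\le\delta\}$.
\end{proposition}

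\begin{proof}
Introduce unknowns for the intermediate products in $p$, so that $p=0$ becomes
a system of equations of degree at most two. Make these equations homogeneous
of degree two with an unknown $c_0$, add the equation $c_0^2=1$, and multiply
everything by~2. Integer solvability of $p=0$ is then equivalent to that of a
system
\begin{equation}\label{dio}
\sum_{i,j}q^l_{ij}c_ic_j=b_l,\qquad l=1,\dots,s,
\end{equation}
with symmetric integer matrices $(q^l_{ij})$ and integers~$b_l$.

Cohomology is taken with integer coefficients. Let $e$ generate $H^2(\CP^3)$.
On the plane $\CP^2=\{[\psi]:\psi_2\in\mathbb C\}$, the mapping $\tau$ sends
the line $\psi_2=0$ to a point and maps its complement homeomorphically onto
the rest of~$S^4$. So $\tau^*\omega=e^2$ for a generator $\omega$ of
$H^4(S^4)$.

There exist a finite four-dimensional complex $T$, bases $(e_i)$ of $H^2(T)$
and $(\omega_l)$ of $H^4(T)$, both groups being free, and a mapping
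$\phi\colon T\to S^4$ such that
\begin{equation}\label{cup}
e_ie_j=\sum_lq^l_{ij}\omega_l,\qquad \phi^*\omega=\sum_lb_l\omega_l .
\end{equation}
Indeed, by Whitehead's theorem, the group $\pi_3$ of a wedge of two-spheres is
identified with the group of symmetric integer matrices, by taking the cup
product in the complex obtained by attaching a four-cell
\cite[Chapter V, \S1]{MH}. Attach one cell for each matrix $(q^l_{ij})$, and
let $\phi$ collapse the wedge and have degree $b_l$ on the $l$th cell. Up to
homotopy, $T$ is a simplicial complex of dimension four
\cite[Theorem 2C.5]{H}, and $\phi$ is a simplicial mapping to the boundary of
a rational simplex surrounding zero in $\R^5$. We identify this boundary
radially with $S^4$. Simplicial cohomology and its products are computable, so
such $T$, $\phi$ and bases can be found by enumeration.

We claim that $\phi$ lifts through $\tau$ if and only if \eqref{dio} is
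solvable. By \eqref{cup}, the latter means that $\phi^*\omega=c^2$ for some
$c\in H^2(T)$. If $\phi=\tau\chi$, take $c=\chi^*e$. Conversely, since
$\dim T=4$, any $c$ equals $\chi^*e$ for some $\chi\colon T\to\CP^3$. If
$c^2=\phi^*\omega$, then $(\tau\chi)^*\omega=\phi^*\omega$. By Hopf's
classification theorem $\tau\chi$ is homotopic to $\phi$, and so $\phi$ lifts.

Move the images of the vertices under $(\phi,0)\colon T\to\R^5\times\R^4$
slightly, to rational points in general position. Since $9=2\cdot4+1$, this
gives a piecewise linear embedding $(\phi_1,\phi_2)$, and $\phi_1$ is
homotopic to $\phi$ in $\R^5\setminus\{0\}$. Let $X$ be the image of $T$ under
the embedding $(\phi_1/|\phi_1|,\,|\phi_1|,\,\phi_2)$. There is a field on $X$
exactly when $p$ has an integer zero.

Finally, find by search a rational $\delta>0$ and a continuous semialgebraic
retraction $r\colon X_\delta\to X$ with $|r(z)-z|\le1$. The $a$-components of
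$z$ and $r(z)$ are never antipodal, so they define homotopic mappings
$X_\delta\to S^4$. A field on $X$ therefore gives a field on~$X_\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Take $X$ and $\delta$ from Proposition~\ref{P1}, and an integer $R\ge1$ with
$|z|\le R/2$ on~$X$. By the Weierstrass theorem there is a polynomial
$\theta(z)=\sum_{|\alpha|\le d}\theta_\alpha z^\alpha$, $d\ge1$, with rational
coefficients such that
\[
|\theta|\le\tfrac12\ \text{ on }X,\qquad
\theta(z)\ge2\ \text{ if } |z|\le R\text{ and }\dist(z,X)\ge\delta .
\]
We find one by search. Its degree depends on $p$, so the first task is to
express $\theta$ by a bounded number of quadratic equations.

Introduce variables $Y_\alpha$ for the multi-indices with $1\le|\alpha|\le d$,
and put $Y_0=1$. Let $1_i$ be the $i$th unit multi-index, and set
\[
\ell(Y)=\sum_{|\alpha|\le d}\theta_\alpha Y_\alpha,\qquad
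\Delta(z,Y)=\sum_{i=1}^{10}\sum_{|\alpha|<d}(Y_{\alpha+1_i}-z_iY_\alpha)^2 .
\]
If $|z|\le R$ and $\Delta(z,Y)\le1/M$, induction on $|\alpha|$ gives
$|Y_\alpha-z^\alpha|\le|\alpha|R^{|\alpha|-1}M^{-1/2}$. Fix an integer $M$ so
large that these inequalities imply $|\ell(Y)-\theta(z)|<1$.

With further scalar variables $\nu,g_0,\dots,g_{10},s$ and with
$v\in\mathcal S$, consider the equations
\begin{gather}
|a|^2=1,\label{e1}\\
\nu=|z|^2,\quad g_0=\sum_{|\alpha|<d}Y_\alpha^2,\quad
g_i=\sum_{|\alpha|<d}Y_\alpha Y_{\alpha+1_i}\quad(1\le i\le10),\label{e2}\\
s^2+\ell(Y)^2+\frac{|z|^2}{R^2}
+M\Bigl(\sum_{i=1}^{10}\sum_{|\alpha|<d}Y_{\alpha+1_i}^2
-2\sum_{i=1}^{10}z_ig_i+\nu g_0\Bigr)=1,\label{e3}\\
L_av=0.\label{e4}
\end{gather}
These are $1+12+1+10=24$ scalar equations of degree at most two. When
\eqref{e2} holds, the bracket in \eqref{e3} equals $\Delta(z,Y)$. Hence a
solution of \eqref{e1}--\eqref{e3} satisfies $|z|\le R$, $\Delta\le1/M$ and
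$|\ell(Y)|\le1$, and therefore $\theta(z)<2$. Thus
\begin{equation}\label{inX}
\text{equations \eqref{e1}--\eqref{e3} imply } z\in X_\delta .
\end{equation}

Move all terms in \eqref{e1}--\eqref{e4} to the left and make them homogeneous
of degree two with a variable~$x_0$. This gives quadratic forms
$Q_1,\dots,Q_{24}$. With one more variable $x_1$, put $Q_{25}=x_1^2-x_0^2$.
We obtain a quadratic mapping $Q$ of $x=(x_0,x_1,z,Y,\nu,g,s,v)$ with rational
coefficients. Let $Q_p$ be $Q$ multiplied by a positive common denominator. It
suffices to prove the assertions for~$Q$.

1) Suppose that $p$ has no integer zero. For $z\in X$ let $h(z)$ be the point
with this $z$-component and with
\[
x_0=x_1=1,\quad Y_\alpha=z^\alpha,\quad v=0,\quad
s=\bigl(1-\theta(z)^2-|z|^2/R^2\bigr)^{1/2}>0,
\]
where $\nu$ and $g$ are given by \eqref{e2}. Then $Z=h(X)$ is a compact subset
of $Q^{-1}(0)$.

Since $v=0$ at $h(z)$, the derivative there of the ten components coming from
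\eqref{e4} is $\dot x\mapsto L_a\dot v$. The other fifteen components do not
involve~$v$. Their Jacobian matrix with respect to the radial direction of $a$
and the variables $\nu,g_0,\dots,g_{10},s,x_1$ is triangular with nonzero
diagonal. After reordering the components we therefore have
\[
\im Q'(h(z))=\R^{15}\times\im L_a,\qquad \Lambda(h(z))=\{0\}\times E_a .
\]
The rank is constant on $Z$, and by Proposition~\ref{P1} there is no
multiplier field on~$Z$. Theorem~\ref{T2} gives the square-root estimate. Its
first assertion also shows that a quadratic mapping close to $Q$ takes all
small values, and hence all values.

2) Suppose that $p$ has an integer zero, and let $\beta$ be a field on the
compact set~$X_\delta$. Choose a polynomial mapping
$P\colon\R^{10}\to\mathcal S$ with $\langle P(z),\beta(z)\rangle>0$
on~$X_\delta$, and an integer $D>\max(k,\deg P)$. Let $G$ be obtained from $Q$
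by adding the homogeneous polynomial $x_0^DP(z/x_0)$ to the ten components
coming from~\eqref{e4}. Then $G(x)=Q(x)+o(|x|^k)$.

Assume that $G_1(x)=\dots=G_{24}(x)=0$ and $x_0\ne0$. The point $x/x_0$
satisfies \eqref{e1}--\eqref{e3}, so $z/x_0\in X_\delta$ by \eqref{inX}. In
addition,
\[
x_0L_{a/x_0}v+x_0^DP(z/x_0)=0 .
\]
The vector $\beta(z/x_0)$ is orthogonal to the first term but not to the
second, a contradiction. Hence $x_0=0$ and $G_{25}(x)=x_1^2\ge0$. The same
argument applies if the added term is multiplied by $\exp(-1/x_0^2)$, extended
by zero at $x_0=0$. This gives the last assertion.
\end{proof}

By a \emph{test} we mean an algorithm which receives $n$ and a quadratic
mapping $Q\colon\R^n\to\R^{25}$ with integer coefficients, and may accept it.
On other inputs it is allowed to run forever. Any condition written in terms of
finitely many vectors, multipliers, subspaces and polynomial inequalities gives
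a test. So does any enumerable list of such conditions.

\begin{corollary}\label{C1}
Let $k\ge2$. Suppose that a test accepts $Q$ only if all polynomial mappings
$Q(x)+o(|x|^k)$ are open at zero. Then it fails to accept some $Q$ for which
all $C^2$ mappings $Q(x)+o(|x|^2)$ have the square-root estimate.

In particular, for any class of mappings containing the polynomial ones and
contained in $C^2$, it is undecidable whether all mappings $Q(x)+o(|x|^2)$ of
this class are open at zero.
\end{corollary}

\begin{proof}
By Theorem~\ref{T1}, the test accepts $Q_p$ only if $p$ has no integer zero.
Suppose that it accepts all such~$Q_p$. Running it alongside a search for an
integer zero of $p$ then solves Hilbert's tenth problem. This contradicts the
Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat}.
\end{proof}

Now consider the problem
\begin{equation}\label{prob}
f_0(x)\to\min,\qquad F(x)=0,
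\end{equation}
where $x\in\R^n$ and $F$ takes values in $\R^{24}$.

\begin{corollary}[\bf Second-order minimum conditions for problem \eqref{prob}]
\label{C2}
Let $k\ge2$. Suppose that a test accepts $Q$ only if zero is a local minimum
in no polynomial problem \eqref{prob} with $(F,f_0)=Q+o(|x|^k)$. Then it fails
to accept some $Q$ for which zero is a local minimum in no $C^2$ problem with
$(F,f_0)=Q+o(|x|^2)$.
\end{corollary}

\begin{proof}
Openness of $(F,f_0)$ at zero excludes a local minimum, while \eqref{min} says
that zero is a minimum. Now argue as for Corollary~\ref{C1}.
\end{proof}

Degeneracy of the constraints is essential here. Suppose that $F'(0)$ is onto
and that the classical first- and second-order necessary conditions hold with
a multiplier~$\lambda$. The quadratic part of the Lagrange function can be
written as $q(x)+\langle F'(0)x,Sx\rangle$, with $q$ a nonnegative form and
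$S$ linear. The cost $q(x)+\langle F(x),Sx-\lambda\rangle$ has the same first
two derivatives as $f_0$ and has a constrained minimum at zero. So in the
regular case the classical conditions are complete.

\begin{corollary}\label{C3}
There is a quadratic mapping $Q\colon\R^n\to\R^{25}$ such that all quadratic
mappings close to $Q$ are surjective, but some $C^\infty$ mapping with Taylor
series $Q$ is not open at zero.
\end{corollary}

\begin{proof}
The first property is decidable by Tarski's theorem, and $Q_p$ has it whenever
$p$ has no integer zero. Hence $Q_p$ also has it for some $p$ with an integer
zero.
\end{proof}

\section{Solvability under continuous perturbations}

Let $K\subset\R^n$ be a convex polyhedral cone, let $A$ and $B$ be as before,
and put $\gamma(x)=|Ax|+|x|^2$. We consider continuous mappings $\widehat G$,
defined near zero in $K$, for which
\begin{equation}\label{real}
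\widehat G(x)=Ax+B(x)+o(\gamma(x))\qquad\text{as } x\to0 .
\end{equation}
This includes remainders $o(|x|^2)$, and for $A=0$ it means exactly that.

\begin{definition}
We call $\widehat G$ \emph{stably solvable} if there are $c,\kappa>0$ with the
following property. For every small $y\ne0$ and every continuous $G$ with the
same domain and with $\sup|G-\widehat G|\le c|y|$, the equation $G(x)=y$ has a
solution $x\in K$ with $|x|\le\kappa|y|^{1/2}$.
\end{definition}

This is the conclusion of \cite[Theorem 2]{AM} in the quantitative form given
by its proof, where $c=1/4$.

Put $C=K\cap\Ker A$ and $W=C\times AK$, and define $\Gamma$ on $W$ by the
formula in \eqref{Gam}. Let $W_R=\{w\in W:|w|\le R\}$ and $I=[-1,1]$. For a
unit vector $y\in\R^m$, $R>0$ and $0<\eps<1$, put $f(w)=\Gamma(w)-y$ and
\begin{gather*}
M=\{w\in W_R:\langle y,\Gamma(w)\rangle=1\},\qquad
M'=\{w\in M:|f(w)|\ge\eps\},\\
N=(M'\times I)\cup(M\times\{-1,1\}).
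\end{gather*}
On $M$ the mapping $f$ takes values in $y^\perp$. Define
$\mu\colon N\to S^{m-1}$ by
\begin{equation}\label{mu}
\mu(w,s)=\sqrt{1-s^2}\,\frac{f(w)}{|f(w)|}+sy\ \text{ on } M'\times I,\qquad
\mu(w,\pm1)=\pm y .
\end{equation}

\begin{theorem}\label{T3}
For a continuous mapping $\widehat G$ satisfying \eqref{real}, the following
are equivalent.
\begin{itemize}
\item[a)] $\widehat G$ is stably solvable.
\item[b)] Every continuous mapping satisfying \eqref{real} with the same $K$,
$A$ and $B$ is open at zero.
\item[c)] For each unit vector $y$ there are $R$ and $\eps$ such that $\mu$ has
no continuous extension $M\times I\to S^{m-1}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T4}
Let $K\subset\R^n$ be given by linear inequalities with rational coefficients.
The pairs $(A,B)$ satisfying condition {\rm c)} form a semialgebraic set, and a
formula defining it can be computed from $n$, $m$ and~$K$. In particular,
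stable solvability is decidable for rational $A$ and~$B$.
\end{theorem}

We begin with the meaning of condition c). Let $F$ be a continuous mapping of a
metric space to $\R^m$. Call $y$ a \emph{stable value} of $F$ if there are a
compact set $D$ and $\eps>0$ such that every continuous mapping $D\to\R^m$
within $\eps$ of $F$ takes the value~$y$ (compare \cite[Chapter VI]{HW}). One
may decrease $\eps$, and by Tietze's theorem one may replace $D$ with
$D\cap\{|F-y|\le\eps\}$. So only the restriction of $F$ to the preimage of a
neighbourhood of $y$ matters. By uniform continuity on compact sets, stability
is preserved by homeomorphisms between open subsets of the target.

\begin{proposition}\label{P2}
A unit vector $y$ is a stable value of $\Gamma$ if and only if $\mu$ fails to
extend to $M\times I$ for some $R$ and~$\eps$.
\end{proposition}

\begin{proof}
Let $\Sigma=\{w\in W:\langle y,\Gamma(w)\rangle=1\}$ and
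$\Phi(w,s)=f(w)+sy$. The mapping
\[
((h,\xi),s)\mapsto(\sqrt{1+s}\,h,\ (1+s)\xi)
\]
is a homeomorphism of $\Sigma\times(-1,1)$ onto
$\{0<\langle y,\Gamma\rangle<2\}$. It turns $\Gamma$ into $\Theta\circ\Phi$,
where $\Theta(\eta+sy)=(1+s)(y+\eta)$ for $\eta\perp y$ and $|s|<1$. Here
$\Theta$ is a homeomorphism of open slabs with $\Theta(0)=y$. So $y$ is a
stable value of $\Gamma$ exactly when zero is a stable value of $\Phi$ on
$M\times I$ for some~$R$.

Fix $R$. On $N$ we have $\langle\mu,\Phi\rangle>0$ and $|\Phi|\ge\eps$. By
Borsuk's homotopy extension theorem, $\mu$ extends if and only if $\Phi|_N$ has
a nowhere zero extension to $M\times I$. Such an extension exists if some
nowhere zero mapping is within $\eps/2$ of~$\Phi$. Hence, if zero is not
stable, $\mu$ extends for every~$\eps$.

Conversely, let $\Psi$ be a nowhere zero extension of $\Phi|_N$. Let $S$ be the
linear mapping which fixes $y^\perp$ and multiplies $y$ by~$\eps$. Put
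$\Psi_1(w,s)=S\Psi(w,s/\eps)$ for $|s|\le\eps$, and $\Psi_1=\Phi$ for
$|s|\ge\eps$. This mapping is continuous, has no zeros, and equals $\Phi$
wherever $|\Phi|\ge2\eps$. Then $\max(|\Phi|,2\eps)\Psi_1/|\Psi_1|$ has no
zeros and is within $4\eps$ of~$\Phi$. So if $\mu$ extends for every $\eps$,
zero is not stable.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
By Proposition~\ref{P2}, condition c) says that all unit vectors are stable
values of~$\Gamma$.

Hoffman's estimate \cite{Hof} shows that $K\cap A^{-1}\xi$ is a Lipschitz
function of $\xi\in AK$ in the Hausdorff metric. Hence its point of least norm,
$\sigma(\xi)$, is continuous in~$\xi$. It also follows that the point $\pi(x)$
of $C$ nearest to $x\in K$ satisfies $|x-\pi(x)|=O(|Ax|)$. Thus
$B(x)-B(\pi(x))=O(|x||Ax|)$, and \eqref{real} is equivalent to
\begin{equation}\label{real2}
\widehat G(x)=\Gamma(\pi(x),Ax)+o(\gamma(x)).
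\end{equation}

c) $\Rightarrow$ a), b). By compactness of the sphere there are $R$ and $\eps$
such that every continuous mapping within $\eps$ of $\Gamma$ on $W_R$ takes
every unit vector as a value. Put $c=\eps/2$ and $t=|y|^{1/2}$. If
$\sup|G-\widehat G|\le c|y|$, then the mapping
\[
(h,\xi)\mapsto t^{-2}G(th+t^2\sigma(\xi))
\]
is within $c+o(1)$ of $\Gamma$ on $W_R$, where $o(1)$ does not depend on~$G$.
For small $t$ it therefore takes the value $y/|y|$, and this proves~a). The
argument applies to every mapping satisfying \eqref{real}, which proves~b).

a) $\Rightarrow$ c). Suppose that a unit vector $e$ is not stable, and let
$y=t^2e$ with $t$ small. A solution provided by a) satisfies $|x|\le\kappa t$
and $|\widehat G(x)|\le(1+c)t^2$. By \eqref{real} it lies in the compact set
$K_t=\{x\in K:\gamma(x)\le\kappa_1t^2\}$, where $\kappa_1$ does not depend on
$t$ or~$G$. The mapping $x\mapsto(t^{-1}\pi(x),t^{-2}Ax)$ sends $K_t$ into
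$W_R$, with $R$ independent of~$t$. Take a continuous $\widetilde\Gamma$ which
is within $c/2$ of $\Gamma$ on $W_R$ and omits~$e$. By \eqref{real2}, for small
$t$ the mapping
\[
G(x)=t^2\,\widetilde\Gamma(t^{-1}\pi(x),t^{-2}Ax)
\]
is within $ct^2$ of $\widehat G$ on~$K_t$. By Tietze's theorem it extends to
the domain of $\widehat G$ with the same bound. It omits $y$ on $K_t$, which
contradicts~a).

b) $\Rightarrow$ c). Suppose again that $e$ is not stable. By homogeneity, none
of the points $y_j=4^{-j}e$, $j\ge2$, is stable. Put $\eps_j=4^{-j}/j$, and
choose a continuous $\Gamma_j$ which is within $\eps_j/4$ of $\Gamma$ on $W_1$
and omits~$y_j$. Let $\chi_j\colon W_1\to[0,1]$ be continuous, equal to $1$
where $|\Gamma-y_j|\le\eps_j/2$ and to $0$ where $|\Gamma-y_j|\ge\eps_j$. The
supports of these functions are disjoint, and the series
\[
\widetilde\Gamma=\Gamma+\sum_{j\ge2}\chi_j(\Gamma_j-\Gamma)
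\]
converges uniformly.

On the support of $\chi_j$ we have $\widetilde\Gamma\ne y_j$ and
$|\widetilde\Gamma-y_j|\le\frac58\,4^{-j}$, whereas
$|y_i-y_j|\ge\frac34\,4^{-j}$ for $i\ne j$. Off the supports,
$\widetilde\Gamma=\Gamma$ takes none of the values~$y_j$. So
$\widetilde\Gamma$ omits all the~$y_j$. Moreover,
$|\widetilde\Gamma-\Gamma|\le|\Gamma|/j$ on the support of $\chi_j$, whence
$\widetilde\Gamma-\Gamma=o(|\Gamma|)$ as $w\to0$. Therefore
$\widetilde\Gamma(\pi(x),Ax)$ satisfies \eqref{real2} and is not open at zero.
\end{proof}

For Theorem~\ref{T4} we need the following part of a theorem of Manin
\cite[Theorem A]{Man}. \emph{There is an algorithm which decides whether a
simplicial mapping $M'\to Y$ extends continuously to $M$, where $(M,M')$ is a
given finite simplicial pair with $\dim M\le d$, $d\ge2$, and $Y$ is a given
finite simply connected simplicial complex admitting a mapping to an H-space
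that induces isomorphisms on $\pi_i\otimes\mathbb Q$ for $i\le d$.}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
The compact pairs $(M,M')$ form a semialgebraic family with parameter
$(A,B,y,R,\eps)$. By Hardt's theorem \cite[Theorem 9.3.2]{BCR}, the parameter
space splits into finitely many semialgebraic pieces, each semialgebraically
homeomorphic to a point or an open cube, over which this family is
semialgebraically trivial. We find these pieces and homeomorphisms by search.

Along a path in one piece the pairs are identified with a fixed pair, and the
mappings \eqref{mu} form a homotopy. Extendability of $\mu$ is therefore
constant on each piece. Once we know on which pieces it fails, condition c) is
a first-order formula in $(A,B)$. It remains to decide extendability at one
algebraic point of each piece.

If $m=1$, then $\mu$ extends exactly when $M$ is empty. Let $m\ge2$. Let
$\Omega$ be the space of paths in $S^{m-1}$ from $-y$ to $y$, and let
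$\iota\colon S^{m-2}\to\Omega$ assign to each point of the equator its
meridian. Then $\mu$ extends exactly when $\iota\circ(f/|f|)$ extends from $M'$
to~$M$. Identify the equator radially with the boundary of a simplex
in~$y^\perp$. Find by search a triangulation of $(M,M')$ and a simplicial
mapping $g$ from $M'$ to this boundary such that $g(w)$ is never a negative
multiple of~$f(w)$. These exist by simplicial approximation. We have to decide
whether $\iota g$ extends to~$M$.

For $m=2$ the mapping $\iota$ is injective on components, and for $m=3$ it is
an isomorphism on $\pi_1=\Z$. In both cases it has a left homotopy inverse. So
the question is whether $g$ extends as a mapping to $S^0$ or $S^1$. This is
decided by connected components or by the first cohomology.

Let $m\ge4$ and $d=\max(2,\dim M)$. By James' theorem \cite[\S4.J]{H}, $\Omega$
is weakly equivalent to the free topological monoid $J$ on the pointed sphere
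$S^{m-2}$, and $\iota$ corresponds to the inclusion of this sphere. Let
$J_d\subset J$ consist of the words of length at most~$d$. It is simply
connected, and the remaining cells of $J$ have dimension at least $2d+2$.
Hence an extension into $J$ exists exactly when one into $J_d$ does, and the
inclusion of $J_d$ in the H-space $J$ induces isomorphisms on $\pi_i$ for
$i\le d$. The space $J_d$ is the realization of an explicit finite simplicial
set. Double subdivision replaces it by a homotopy equivalent simplicial
complex, compatibly with simplicial mappings; see~\cite{CK}. Manin's algorithm
now decides the question.
\end{proof}

\begin{corollary}\label{C4}
There is a quadratic mapping $Q\colon\R^n\to\R^{25}$ such that every $C^2$
mapping $Q(x)+o(|x|^2)$ has the square-root estimate, none of them is stably
solvable, and some continuous mapping $Q(x)+o(|x|^2)$ is not open at zero.
\end{corollary}

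\begin{proof}
Apply Corollary~\ref{C1} to the test given by Theorem~\ref{T4} with $A=0$ and
$K=\R^n$, and use Theorem~\ref{T3}.
\end{proof}

\section{Application to control dynamical systems}

Consider the system
\begin{equation}\label{sys}
\dot x=\varphi(t,x,u),\qquad u(t)\in U,\qquad g(x(t_0),x(t_1))=0 .
\end{equation}
Here $U$ is open, $g$ is of class $C^2$, and $\varphi$ is continuous together
with its first and second derivatives in $(x,u)$. Controls are measurable and
essentially bounded. Let $(\widehat x(\cdot),\widehat u(\cdot))$ satisfy
\eqref{sys}, with $\widehat u(\cdot)$ taking values in a compact subset of~$U$.

As in \cite{AM}, the system is \emph{locally controllable} with respect to this
process if, for each neighbourhood of $\widehat x(\cdot)$ in the uniform norm,
every small $y$ equals $g(x_y(t_0),x_y(t_1))$ for a trajectory $x_y(\cdot)$ in
that neighbourhood. We speak of the \emph{square-root estimate} if one can take
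$\|x_y-\widehat x\|_C\le\kappa|y|^{1/2}$.

With a quadratic mapping $Q\colon\R^n\to\R^{25}$ we associate the following
system on $[0,1]$:
\begin{equation}\label{sysQ}
\dot x=u,\quad \dot z=Q'(x)u,\quad u(t)\in U,\qquad
x(0)=0,\quad z(0)=z(1)=0 .
\end{equation}
Here $U$ is any open neighbourhood of zero in $\R^n$, and $x(1)$ is free. For
the zero process, the adjoint functions in the maximum principle are the
constants $(0,\lambda)$, $\lambda\in\R^{25}$. So its order of abnormality in
the sense of \cite{AM} is~25. A \emph{realization} of \eqref{sysQ} is a system
of the form \eqref{sys} with the same $U$ and the same boundary conditions,
whose right-hand side has the same derivatives of order at most two in
$(x,z,u)$ along the zero process.

\begin{theorem}\label{T5}
Let $Q=Q_p$ in \eqref{sysQ}.
\begin{itemize}
\item[1)] If $p$ has no integer zero, then every realization is locally
controllable with respect to the zero process, with the square-root estimate.
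\item[2)] If $p$ has an integer zero, then for each $k\ge2$ there is a
polynomial realization which is not locally controllable with respect to the
zero process. It is linear in the control, and its right-hand side has the same
derivatives of order at most $k$ as that of \eqref{sysQ} at all points with
$x=0$.
\end{itemize}
\end{theorem}

\begin{proof}
1) Start a realization at $(x(0),z(0))=(\xi,\zeta)$ and use a constant
control~$v$. The mapping $G(\xi,\zeta,v)=(\xi,\zeta,z(1))$ is of class $C^2$
near zero. By the variational equations, its first two derivatives at zero are
the same as for \eqref{sysQ}, where $z(1)=\zeta+Q(\xi+v)-Q(\xi)$. Hence
$A(\xi,\zeta,v)=(\xi,\zeta,\zeta)$, the space $\Ker A$ is that of the variable
$v$, and
\[
\Gamma(v,\eta)=(0,0,Q(v))+\eta,\qquad \eta\in\im A .
\]
The multipliers at $(v,0)$ are the vectors $(0,-\lambda,\lambda)$ with
$\lambda\perp\im Q'(v)$. So Theorem~\ref{T2} applies to $Z\times\{0\}$, where
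$Z$ is the set from the proof of Theorem~\ref{T1}. It remains to note that the
uniform norm of the trajectory is $O(|(\xi,\zeta,v)|)$.

2) Take $G(x)=Q(x)+o(|x|^{k+1})$ from Theorem~\ref{T1}, and replace the second
equation by $\dot z=G'(x)u$. For trajectories starting at zero we have
$z(1)=G(x(1))$. By \eqref{min}, no point $(0,\dots,0,-\eps)$ with $\eps>0$ is
reached.
\end{proof}

Each realization also defines an optimal control problem:
\begin{equation}\label{oc}
z_{25}(1)\to\min,\qquad x(0)=0,\quad z(0)=0,\quad z_1(1)=\dots=z_{24}(1)=0 .
\end{equation}

\begin{corollary}\label{C5}
Suppose that a test accepts $Q$ only if all polynomial realizations of
\eqref{sysQ} are locally controllable with respect to the zero process. Then it
fails to accept some $Q$ for which all realizations are locally controllable
with the square-root estimate.

Likewise, suppose that a test accepts $Q$ only if the zero process is a strong
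minimum in \eqref{oc} for no polynomial realization. Then it fails to accept
some $Q$ for which this process is a strong minimum for no realization.
\end{corollary}

\begin{proof}
In case 1) of Theorem~\ref{T5}, local controllability excludes a strong
minimum. For the realization constructed in case 2), the zero process is a
global minimum by \eqref{min}. Now argue as for Corollary~\ref{C1}.
\end{proof}

In case 2) the right-hand sides agree along the zero trajectory for all
$u\in U$. So conditions which are global in the control, such as the maximum
condition, do not remove the incompleteness.

We turn to the application of Theorem~\ref{T3} to the general system
\eqref{sys}. Fix $v_1,\dots,v_l\in L_\infty$ and controls $u_1,\dots,u_k$ with
values in compact subsets of~$U$. Let $K$ be the cone of triples
$w=(\xi,\beta,\alpha)$, where $\xi$ lies in the state space, $\beta\in\R^l$ and
$\alpha\in\R^k_+$. Put $u_\beta=\widehat u+\sum_j\beta_jv_j$. For small $w$ let
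$x_w(\cdot)$ solve
\[
\dot x=\Bigl(1-\sum_i\alpha_i\Bigr)\varphi(t,x,u_\beta(t))
+\sum_i\alpha_i\varphi(t,x,u_i(t)),\qquad x(t_0)=\widehat x(t_0)+\xi .
\]
The mapping $\widehat G(w)=g(x_w(t_0),x_w(t_1))$ is of class $C^2$.

\begin{theorem}\label{T6}
Suppose that, for some choice of the $v_j$ and $u_i$, the mappings
$A=\widehat G'(0)$ and $B(w)=\frac12\widehat G''(0)[w,w]$ satisfy condition
{\rm c)} of Theorem~\ref{T3} on~$K$. Then \eqref{sys} is locally controllable
with respect to $(\widehat x(\cdot),\widehat u(\cdot))$, with the square-root
estimate.
\end{theorem}

\begin{proof}
Divide $[t_0,t_1]$ into $r$ equal intervals. On each of them use
$u_1,\dots,u_k$ on consecutive parts of relative lengths
$\alpha_1,\dots,\alpha_k$, and use $u_\beta$ on the rest. By the approximation
lemma \cite[Chapters 3 and~4]{Gam} (compare \cite[Proposition 2]{AM}), the
resulting trajectories $x^r_w$ starting at $\widehat x(t_0)+\xi$ are continuous
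in $w$. They tend to $x_w$ as $r\to\infty$, uniformly in $t$ and in small
$w\in K$.

By Theorem~\ref{T3}, $\widehat G$ is stably solvable. Given a small $y\ne0$,
take $r$ so large that $G(w)=g(x_w^r(t_0),x_w^r(t_1))$ is within $c|y|$ of
$\widehat G(w)$ and $\|x^r_w-x_w\|_C\le|y|$. Then $G(w)=y$ for some $w\in K$
with $|w|\le\kappa|y|^{1/2}$, and $\|x_w^r-\widehat x\|_C=O(|y|^{1/2})$.
\end{proof}

\vskip10pt

We close this section with comments on earlier work.

Three sufficient conditions for solvability at an abnormal point are closest to
our subject. Avakov's 2-regularity condition \cite{Av} asks for a zero of
$\Gamma$ at which $\Gamma'$ is onto. It is the case of Theorem~\ref{T2} in
which $Z$ is one point. The index conditions of Agrachev and Sarychev \cite{AS}
and of Arutyunov (see the survey \cite{Ar}) bound from below the indices of the
forms $\langle\lambda,B\rangle$ on $\Ker A$. The condition of
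\cite[Theorem 2]{AM}, at the vertex of the cone, reads
$0\in\operatorname{int}(AK+\R_+B(h))$ for some $h\in C$. It implies stable
solvability, and hence condition~c). In finite dimensions all three conditions
are decidable by Tarski's theorem. Corollary~\ref{C1} shows that no enumerable
supply of further conditions can complete them.

Arutyunov and Zhukovskiy \cite{AZ} studied the stability of surjectivity of
quadratic mappings, gave examples in which it fails, and proved an inverse
theorem in terms of the degree. Corollary~\ref{C3} shows that stability under
quadratic perturbations does not imply stability under flat ones. Algorithmic
questions about quadratic mappings, motivated by controllability, were raised
in~\cite{BCLM}. For a fixed number of quadratic forms, the existence of a
nontrivial common zero is decidable in polynomial time \cite{Bar}, in contrast
with Theorem~\ref{T1}.

The proof of Theorem~\ref{T2} is a Lyapunov--Schmidt reduction. The spaces
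$\Lambda(w)$ play the part of an obstruction bundle, as in \cite[\S7.2]{MS}.
The encoding of Diophantine equations by cup products is due to \v Cadek,
Kr\v c\'al, Matou\v sek, Vok\v r\'\i nek and Wagner \cite{CK}. A version for
characteristic classes of bundles was used by Manin and Weinberger~\cite{MW}.
Proposition~\ref{P1} adapts these ideas.

Franek and Kr\v c\'al \cite{FK} related zeros that survive continuous
perturbations to the extension problem. For piecewise linear mappings they
proved decidability in the stable range of dimensions and undecidability in
general. By Theorem~\ref{T4}, this undecidability does not carry over to
continuous perturbations in our setting. Homogeneity of $\Gamma$ supplies the
variable $s$ in \eqref{mu}, and the target sphere is replaced by a loop space.
Theorem~\ref{T1} depends on smoothness, which allows the regular equations to
be eliminated.

We do not claim that the number 25 is the least possible, and we make no
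undecidability claim for a fixed number of unknowns.

\section{Examples}

The first example shows that Theorems \ref{T2} and \ref{T3} apply where the
three conditions just listed do not. The second is the simplest instance of the
obstruction used in Theorem~\ref{T1}.

{\bf Example 1}. For $s,r\in\R$ and $b\in\R^k$, $k\ge2$, let
\[
Q(s,r,b)=(sb,\ r^2-|b|^2)\in\R^{k+1}.
\]
At a zero with $b=0$ the last component has zero derivative. At a zero with
$b\ne0$ the rank of $Q'$ is two. So there is no regular zero. The form $sb_1$
has index one, which is less than the corank, and the condition of \cite{AM}
cannot hold when $A=0$.

On $Z=\{s=0,\ r=1,\ |b|=1\}$ we have $\Lambda=b^\perp\times\{0\}$. Thus a
multiplier field is a nowhere zero tangent vector field on $S^{k-1}$.

If $k$ is odd, there is no such field. By Theorem~\ref{T2}, all $C^2$ mappings
with second-order Taylor polynomial $Q$ have the square-root estimate. They are
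even stably solvable. Indeed, consider $Q(s,1,b)$ on the set $|s|<1$,
$1/2<|b|<2$. For a unit vector $e$ and small $\eps>0$, the value $(\eps e,0)$
has the two regular preimages $\pm(\eps,e)$. They have the same sign, because
$k+1$ is even. The degree at zero is therefore $\pm2$. So all small values are
stable, and by homogeneity all values are stable.

If $k$ is even, let $J$ be an invertible skew-symmetric matrix. The equation
$sb+|b|^2Jb=0$ forces $b=0$, so zero minimizes $r^2-|b|^2$ under this
constraint. The second derivatives thus exclude a minimum exactly when $k$ is
odd.

\vskip10pt

{\bf Example 2}. For $x_0,x_1\in\R$, $a\in\R^5$ and $v\in\mathcal S$, let
\[
Q(x_0,x_1,a,v)=\bigl(|a|^2-x_0^2,\ \ 2x_0v-av-va,\ \ x_1^2-x_0^2\bigr).
\]
This is a quadratic mapping $\R^{17}\to\R^{12}$. On the sphere
$Z=\{x_0=x_1=1,\ |a|=1,\ v=0\}$ the spaces of multipliers are the spaces~$E_a$.
The Euler class of this bundle lies in $H^3(S^4)=0$, so the obstruction of
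Example~1 is absent. Nevertheless there is no multiplier field. Such a field
would give a section $\chi$ of $\tau$, and then $\omega=(\chi^*e)^2=0$, since
$H^2(S^4)=0$. By Theorem~\ref{T2}, every $C^2$ mapping $Q(x)+o(|x|^2)$ has the
square-root estimate.

\begin{thebibliography}{99}

\bibitem{AM} E.\,R.~Avakov, G.\,G.~Magaril-Il'yaev, \emph{Controllability and
necessary second-order optimality conditions in optimal control problems},
arXiv:1709.00683.

\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, \emph{Real Algebraic Geometry},
Springer, 1998.

\bibitem{MH} J.~Milnor, D.~Husemoller, \emph{Symmetric Bilinear Forms},
Springer, 1973.

\bibitem{H} A.~Hatcher, \emph{Algebraic Topology}, Cambridge Univ. Press, 2002.

\bibitem{Mat} Yu.\,V.~Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT Press,
1993.

\bibitem{HW} W.~Hurewicz, H.~Wallman, \emph{Dimension Theory}, Princeton Univ.
Press, 1941.

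\bibitem{Hof} A.\,J.~Hoffman, \emph{On approximate solutions of systems of
linear inequalities}, J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

\bibitem{Man} F.~Manin, \emph{Rational homotopy type and computability}, Found.
Comput. Math. \textbf{23} (2023), 1817--1849.

\bibitem{CK} M.~\v Cadek, M.~Kr\v c\'al, J.~Matou\v sek, L.~Vok\v r\'\i nek,
U.~Wagner, \emph{Extendability of continuous maps is undecidable}, Discrete
Comput. Geom. \textbf{51} (2014), 24--66.

\bibitem{Gam} R.\,V.~Gamkrelidze, \emph{Principles of Optimal Control Theory},
Plenum Press, 1978.

\bibitem{Av} E.\,R.~Avakov, \emph{Theorems on estimates in the neighborhood of
a singular point of a mapping}, Math. Notes \textbf{47} (1990), 425--432.

\bibitem{AS} A.\,A.~Agrachev, A.\,V.~Sarychev, \emph{Abnormal sub-Riemannian
geodesics: Morse index and rigidity}, Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire \textbf{13} (1996), 635--690.

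\bibitem{Ar} A.\,V.~Arutyunov, \emph{Smooth abnormal problems in extremum
theory and analysis}, Russian Math. Surveys \textbf{67} (2012), 403--457.

\bibitem{AZ} A.\,V.~Arutyunov, S.\,E.~Zhukovskiy, \emph{Properties of
surjective real quadratic maps}, Sb. Math. \textbf{207} (2016), 1187--1214.

\bibitem{BCLM} F.~Bullo, J.~Cort\'es, A.\,D.~Lewis, S.~Mart\'\i nez,
\emph{Computational problems for vector-valued quadratic forms},
arXiv:math/0204068.

\bibitem{Bar} A.\,I.~Barvinok, \emph{Feasibility testing for systems of real
quadratic equations}, Discrete Comput. Geom. \textbf{10} (1993), 1--13.

\bibitem{MS} D.~McDuff, D.~Salamon, \emph{$J$-holomorphic Curves and Symplectic
Topology}, 2nd ed., Amer. Math. Soc., 2012.

\bibitem{MW} F.~Manin, S.~Weinberger, \emph{Algorithmic aspects of
immersibility and embeddability}, arXiv:1812.09413.

\bibitem{FK} P.~Franek, M.~Kr\v c\'al, \emph{Robust satisfiability of systems
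of equations}, J. ACM \textbf{62} (2015), no.~4; arXiv:1402.0858.

\end{thebibliography}

\end{document}
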